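# On the robustness of BIBO stability under bounded generator perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when BIBO stability of an exponentially stable system node, with a Hilbert state space and finite-dimensional input and output spaces, survives bounded additive perturbations of the generator. Either it survives every perturbation that preserves exponential stability, or a generic such perturbation destroys it. We decide this alternative by a necessary and sufficient spectral condition whenever the generator is a bounded perturbation of an operator similar to a normal one. This covers all group generators and all Riesz-spectral generators, and it requires no admissibility assumption. For arbitrary semigroups, a pure delay in the impulse response rules out robustness. If the control and observation operators are admissible, then Hilbert–Schmidt perturbations that preserve exponential stability also preserve BIBO stability, and in the presence of a pure delay no weaker decay of the singular values suffices. Finally, for $L^2$-admissible operators, resolvent decay of any order greater than $1/3$ makes BIBO stability robust, while order $1/3$ does not.

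## 1. Introduction

A stability property is most useful when it tolerates small errors in the model. This paper concerns that issue for *bounded-input-bounded-output (BIBO) stability*, that is, for the estimate $\|y\|_\infty\le c\|u\|_\infty$ at zero initial state. We consider systems formally given by
$$
\dot x(t)=(A+P)x(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).
$$
Here $A$ generates an exponentially stable semigroup on a Hilbert space, the signals $u$ and $y$ take values in finite-dimensional spaces, and the bounded operator $P$ represents terms left out of the model. The operators $B$ and $C$ may be unbounded.

For a finite-dimensional state space, small perturbations are harmless, because exponential stability is an open condition and implies BIBO stability. In infinite dimensions this implication fails. Robustness thus becomes a separate question. It matters, for instance, in funnel control, where BIBO stability of the internal dynamics is a central hypothesis [2, 7].

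Schwenninger, Wierzba and Zwart [11] showed that such a system is BIBO stable exactly when its impulse response is a finite measure. They also proved that BIBO stability passes to every exponentially stable $A+P$ if the semigroup is analytic, $B$ is $L^\infty$-admissible and $C$ is $L^p$-admissible for some $p>1$ [11, Cor. 6.9]. Their argument needs the auxiliary system with control operator $I$ and observation operator $C$ to be BIBO stable. For a group, this forces $C$ to be bounded [11, Prop. 6.4]. They therefore asked for a perturbation theory for non-analytic semigroups, such as those of hyperbolic equations [11, Sec. 7].

The semilinear results of [7] rest on the same auxiliary hypothesis. Later work gives sufficient conditions for BIBO stability of one-dimensional hyperbolic systems [10] and treats infinite-dimensional input and output spaces [1]. We know of no earlier necessary and sufficient condition for robustness under bounded perturbations, even for self-adjoint $A$.

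In Section 3 we first prove an alternative for arbitrary semigroups: either all exponentially stable perturbations of the system are BIBO stable, or only a meagre set of them is. Using the noncommutative Grothendieck inequality, we characterise the first case by a quadratic estimate (Theorem 3.2). Our main result, Theorem 3.4, turns this estimate into a spectral criterion when $A$ is a bounded perturbation of an operator similar to a normal one. It says that certain weighted resolvent vectors must lie in square-summable dilates of a single Hilbert–Schmidt ellipsoid.

Section 4 draws the consequences. The criterion settles the problem for all groups. For a boundedly damped conservative system with $C=B^*$, it becomes an $\ell^4$ condition on the spectral components of $B$. For self-adjoint generators it becomes a trace class condition, which shows that [11, Cor. 6.9] fails at $p=1$. For arbitrary semigroups, robustness forces the impulse response to be locally square integrable on $(0,\infty)$, and so excludes pure delays. For $L^2$-admissible $B$ and $C$, analyticity can be replaced by $\|(i\omega-A)^{-1}\|=O(|\omega|^{-\theta})$ if $\theta>1/3$, but not if $\theta=1/3$.

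Many hyperbolic boundary control systems contain pure delays, so it remains to ask which perturbations they do tolerate. Section 5 shows that, for BIBO stable systems with a pure delay and admissible $B$ and $C$, the exact answer in terms of singular values is the Hilbert–Schmidt class.

### 1.1. Notation

We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the running variables, and $a\approx b$ if $a\lesssim b\lesssim a$. We put $\mathbb C_0=\{\operatorname{Re}s>0\}$ and denote Laplace transforms by a hat.

Throughout, $X$ is a complex Hilbert space with closed unit ball $\mathbb B$, and $x\otimes y=\langle\cdot,y\rangle x$. The vector representing a bounded functional $\varphi$ is $\varphi^*$. The bounded and compact operators are $\mathcal L(X)$ and $\mathcal K(X)$. The Schatten classes are $\mathcal S_p$, with norms $\|\cdot\|_p$. A *Hilbert–Schmidt ellipsoid* is a set $K\mathbb B$ with $K\in\mathcal S_2$. For an operator $K\ge0$ and a number $\kappa\ge0$, the Hahn–Banach theorem gives
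$$
x\in K\mathbb B+\kappa\mathbb B\iff |\langle x,p\rangle|\le\|Kp\|+\kappa\|p\|\quad\text{for all }p\in X. \tag{1.1}
$$

The operator $A$ always generates an **exponentially stable** semigroup $\mathbb T$ on $X$, and $R(s)=(s-A)^{-1}$. The spaces $X_1\subset X\subset X_{-1}$ are the usual domain and extrapolation spaces [12]. Extensions of operators to $X_{-1}$ keep their names.

## 2. System nodes and their perturbations

A system node $\Sigma=\Sigma(A,B,C,\mathbf G)$ consists of $A$, operators $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(X_1,Y)$, and an analytic function $\mathbf G$ satisfying
$$
\mathbf G(s)-\mathbf G(z)=C[R(s)-R(z)]B. \tag{2.1}
$$
This determines $\mathbf G$ up to a constant. We assume that $U$ and $Y$ are finite-dimensional.

**Theorem 2.1** ([11, Thms. 3.4 and 3.5]). *The node $\Sigma$ is BIBO stable if and only if $\mathbf G=\hat h$ on $\mathbb C_0$ for a matrix-valued measure $h$ of finite total variation on $[0,\infty)$.*

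We call $h$ the impulse response, and an atom of $h$ in $(0,\infty)$ a *pure delay*. By Theorem 2.1, BIBO stability can be checked entry by entry. We therefore take $U=Y=\mathbb C$ unless stated otherwise. In the general case our criteria are to be imposed on every entry.

For $F:\mathbb C_0\to\mathbb C$, let $\|F\|_{\mathcal M}$ be the total variation of the finite measure with Laplace transform $F$, and put $\|F\|_{\mathcal M}=\infty$ if there is no such measure. Let $\mathcal E$ be the span of the functions $e^{-st}$, $s\in\mathbb C_0$. For $u(t)=\sum_n\alpha_ne^{-s_nt}\in\mathcal E$ put $F[u]=\sum_n\alpha_nF(s_n)$. By the Stone–Weierstrass theorem, $\mathcal E$ is dense in $C_0[0,\infty)$. Hence
$$
\|F\|_{\mathcal M}=\sup\{|F[u]|:u\in\mathcal E,\ \|u\|_\infty\le1\}. \tag{2.2}
$$
We shall use three consequences.

- **(M1)** The norm $\|\cdot\|_{\mathcal M}$ is lower semicontinuous under pointwise convergence.
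- **(M2)** If $F(s)=\int F_\tau(s)\,d\tau$ for all $s$ and $\|F_\tau\|_{\mathcal M}\le m(\tau)$, then $\|F\|_{\mathcal M}\le\int m(\tau)\,d\tau$.
- **(M3)** We have $|F(s)|\le\|F\|_{\mathcal M}$, and multiplication by $e^{-s\tau}$, $\tau\ge0$, does not increase the norm.

### 2.1. Perturbed nodes

Let $\Omega\subset\mathcal L(X)$ be the open set of those $P$ for which the semigroup $\mathbb T_P$ generated by $A+P$ is exponentially stable. The resolvent $R_P$ of $A+P$ satisfies
$$
R_P=R(I+PR_P)=(I+R_PP)R.
$$
In particular, $X_1$ and $X_{-1}$ are unchanged up to equivalent norms. The function $\mathbf G_P=\mathbf G+CRPR_PB$ satisfies (2.1) for $A+P$, and we put $\Sigma_P=\Sigma(A+P,B,C,\mathbf G_P)$. The choice of additive constant has no effect on BIBO stability.

The first variation of the transfer function and its worst-case size are
$$
F_P(s)=CR(s)PR(s)B,\qquad N(A)=\sup_{\|P\|\le1}\|F_P\|_{\mathcal M}.
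$$
The resolvent identities give, for $P\in\Omega$,
$$
\mathbf G_P(s)=\mathbf G(s)+F_P(s)+\int_0^\infty e^{-st}F_{P\mathbb T_P(t)P}(s)\,dt. \tag{2.3}
$$

**Lemma 2.2.** *The supremum defining $N(A)$ may be restricted to finite-rank operators. Moreover, $N(A+P)$ is finite either for all $P\in\Omega$ or for none.*

*Proof.* Let $\Pi_n$ be finite-rank orthogonal projections that converge strongly to the identity on the separable closed span of the vectors $R(s)B$. Then $F_{P\Pi_n}\to F_P$ pointwise, and (M1) gives the first claim.

For $P\in\Omega$ and $V\in\mathcal L(X)$ we have
$$
CR_PVR_PB=CR\,(I+PR_P)V(I+R_PP)\,RB.
$$
Write both copies of $R_P$ on the right as Laplace integrals. By (M2) and (M3),
$$
N(A+P)\le\Big(1+\|P\|\int_0^\infty\|\mathbb T_P(t)\|\,dt\Big)^2N(A).
$$
The roles of $A$ and $A+P$ can be exchanged. ∎

### 2.2. Admissibility

Recall that $B$ is $L^p$-admissible if $u\mapsto\int_0^1\mathbb T(t)Bu(t)\,dt$ is bounded from $L^p(0,1)$ to $X$. The operator $C$ is $L^p$-admissible if $x\mapsto C\mathbb T(\cdot)x$ extends to a bounded map from $X$ to $L^p(0,1)$. By exponential stability, these bounds extend to the interval $(0,\infty)$.

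Thus, if $B$ is $L^\infty$-admissible, (2.2) gives
$$
\|\langle R(\cdot)B,y\rangle\|_{\mathcal M}\lesssim\|y\|,\qquad y\in X. \tag{2.4}
$$
If $C$ is $L^1$-admissible, there is a bounded operator $\Psi:X\to L^1(0,\infty)$ with
$$
CR(\cdot)x=\widehat{\Psi x},\qquad x\in X. \tag{2.5}
$$
In these cases $R(s)B$, respectively $CR(s)$, is bounded on $\mathbb C_0$. Both assumptions are weaker than $L^2$-admissibility.

## 3. Robust BIBO stability

**Definition 3.1.** The node $\Sigma$ is *robustly BIBO stable* if $\Sigma_P$ is BIBO stable for all $P$ in some neighbourhood of $0$ in $\mathcal L(X)$.

Our first characterisation holds for every exponentially stable semigroup on $X$.

**Theorem 3.2.** *Let $\mathcal J$ be $\mathcal L(X)$ or $\mathcal K(X)$. The following are equivalent.*

(a) *$\Sigma$ is robustly BIBO stable.*

(b) *$\Sigma_P$ is BIBO stable for every $P\in\Omega$.*

(c) *The set of $P\in\Omega\cap\mathcal J$ for which $\Sigma_P$ is BIBO stable is not meagre in $\mathcal J$.*

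(d) *$\Sigma$ is BIBO stable and $N(A)<\infty$.*

(e) *$\Sigma$ is BIBO stable, and there are a finite positive measure $\mu$ on $[0,\infty)$ and an operator $0\le K\in\mathcal S_2$ such that*
$$
|F_P[u]|\le\|u\|_{L^2(\mu)}\big(\|PK\|_2+\|KP\|_2\big),\qquad u\in\mathcal E,\ P\in\mathcal L(X). \tag{3.1}
$$

*Proof.* The implication (d)⇒(b) follows from (2.3), (M2) and (M3). Clearly (b)⇒(a), and (a)⇒(c) is Baire's theorem. Proposition 3.5 below gives (c)⇒(d), and Proposition 3.6 gives (d)⇔(e). ∎

**Definition 3.3.** We say that $A$ is *of normal type* if $A=A_0+P_0$, where $P_0$ is bounded and $A_0$ is normal with respect to some equivalent inner product on $X$.

Self-adjoint and Riesz-spectral generators are of normal type. So is every group generator: by [6], it is the sum of a skew-adjoint and a bounded operator for a suitable equivalent inner product.

Fix such a decomposition and use the corresponding inner product. After moving a multiple of the identity into $P_0$, we may assume that $\sigma(A_0)\subset\{\operatorname{Re}\lambda\le-1\}$. Partition this half-plane into the squares
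$$
Q_{j,k}=\{\lambda:\ 2^j\le-\operatorname{Re}\lambda<2^{j+1},\ \ k2^j\le\operatorname{Im}\lambda<(k+1)2^j\},\qquad j\ge0,\ k\in\mathbb Z,
$$
and let $\mathcal D_j=\{Q_{j,k}:k\in\mathbb Z\}$. For $Q=Q_{j,k}$ put
$$
\ell_Q=2^j,\qquad\omega_Q=k2^j,\qquad s_Q=\ell_Q+i\omega_Q.
$$
Let $E_Q$ be the spectral projection of $A_0$ associated with $Q$. It maps $X_{-1}$ into $X_1$. Set $b_Q=\|E_QB\|$ and $c_Q=\|CE_Q\|$, and define vectors in $X$ by
$$
v_Q=\frac{c_Q}{\ell_Q}(s_Q-A_0)^{-1}B,\qquad w_Q=\frac{b_Q}{\ell_Q}\big(C(s_Q-A_0)^{-1}\big)^*.
$$

**Theorem 3.4.** *Let $A$ be of normal type. Then $N(A)<\infty$ if and only if there are $K\in\mathcal S_2$ and a nonnegative sequence $(a_j)\in\ell^2$ such that*
$$
v_Q,\ w_Q\in a_jK\mathbb B\qquad\text{for all }j\ge0\text{ and }Q\in\mathcal D_j. \tag{3.2}
$$
*Consequently, a BIBO stable node with such a generator is robustly BIBO stable if and only if (3.2) holds.*

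*Proof.* By Lemma 2.2 we may assume $A=A_0$. The two implications are then Propositions 3.8 and 3.9 below. The last statement follows from Theorem 3.2. ∎

### 3.1. Proof of Theorem 3.2

#### 3.1.1. From a non-meagre set to a bound on the first variation

**Proposition 3.5.** *In Theorem 3.2, (c) implies (d).*

*Proof.* For fixed $s$, the map $P\mapsto\mathbf G_P(s)$ is continuous on $\Omega$. By (M1), the sets
$$
\{P\in\Omega\cap\mathcal J:\|\mathbf G_P\|_{\mathcal M}\le n\}
$$
are relatively closed in the open set $\Omega\cap\mathcal J$. By (c), one of them contains a closed ball of $\mathcal J$, say with centre $P_1$ and radius $r>0$.

Let $V\in\mathcal J$ with $\|V\|\le1$. Since $\mathbf G_{P_1+zV}-\mathbf G_{P_1}=zCR_{P_1}VR_{P_1+zV}B$, Cauchy's formula gives
$$
CR_{P_1}(s)VR_{P_1}(s)B=\frac1{2\pi i}\oint_{|z|=r}\mathbf G_{P_1+zV}(s)\,\frac{dz}{z^2}.
$$
By (M2) and Lemma 2.2 we obtain $N(A+P_1)\le n/r$, and hence $N(A)<\infty$. Formula (2.3) with $P=P_1$ now shows that $\|\mathbf G\|_{\mathcal M}<\infty$. ∎

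#### 3.1.2. From a bound on the first variation to a quadratic estimate

We use the noncommutative Grothendieck inequality of Pisier [9] and Haagerup [5]. It states that for a bounded bilinear form $\Lambda$ on a product $\mathcal A\times\mathcal B$ of $C^*$-algebras there are states $\varphi_1,\varphi_2$ on $\mathcal A$ and $\psi_1,\psi_2$ on $\mathcal B$ with
$$
|\Lambda(x,y)|\le\|\Lambda\|\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\psi_1(y^*y)+\psi_2(yy^*)\big)^{1/2}.
$$

**Proposition 3.6.** *We have $N(A)<\infty$ if and only if (3.1) holds for some $\mu$ and $K$.*

*Proof.* It is immediate that (3.1) implies $N(A)<\infty$. Conversely, if $N(A)<\infty$, then $\Lambda(u,P)=F_P[u]$ extends to a bounded bilinear form on $C_0[0,\infty)\times\mathcal K(X)$. The states $\varphi_i$ are probability measures, and $\psi_i=\operatorname{tr}(\rho_i\,\cdot)$ with $\rho_i\ge0$ of trace one. Put
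$$
\mu=\varphi_1+\varphi_2,\qquad K=N(A)(\rho_1+\rho_2)^{1/2}.
$$
This gives (3.1) for compact $P$.

For general $P$, apply it to $P\Pi_n$, where $\Pi_n$ is as in Lemma 2.2 and also converges to the identity on the range of $K$. Then $\|P\Pi_nK\|_2\to\|PK\|_2$ and $\|KP\Pi_n\|_2\le\|KP\|_2$, so the estimate passes to the limit. ∎

When $N(A)<\infty$, we write $F_P=\hat h_P$. By density, the right-hand side of (3.1) then bounds $|\int u\,dh_P|$ for every $u\in C_0[0,\infty)$.

### 3.2. Proof of Theorem 3.4

In this subsection $A=A_0$ is normal. Let $Q^+$ be the closed square concentric with $Q$ and of side $2\ell_Q$. Put
$$
\Delta_{QQ'}=\ell_Q+\ell_{Q'}+|\omega_Q-\omega_{Q'}|,\qquad d_{QQ'}=\frac{c_Qb_{Q'}}{\Delta_{QQ'}^2}.
$$
Comparing real and imaginary parts shows that $|s_Q-\zeta|\approx\Delta_{QQ'}$ for $\zeta\in Q'^+$. The spectral theorem therefore gives
$$
\|E_{Q'}v_Q\|\approx\frac{\Delta_{QQ'}}{\ell_Q}d_{QQ'},\qquad
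\|E_Qw_{Q'}\|\approx\frac{\Delta_{QQ'}}{\ell_{Q'}}d_{QQ'},\qquad
\|\ell_QR(s_Q)v_Q\|^2\approx\sum_{Q'}d_{QQ'}^2. \tag{3.3}
$$
In both directions of the proof, the error terms are controlled by
$$
S=\sum_{i,j\ge0}\Big(\sum_{Q\in\mathcal D_i}\sum_{Q'\in\mathcal D_j}d_{QQ'}^2\Big)^{1/2}.
$$

**Lemma 3.7.** *Suppose that $(a_j)$ and $(\kappa_Q)$ are nonnegative and square summable, and that*
$$
\|E_{Q'}v_Q\|+\|E_{Q'}w_Q\|\lesssim a_j(\kappa_Q+\kappa_{Q'})
$$
*for all $j$, all $Q\in\mathcal D_j$ and all $Q'$. Then $S<\infty$. In particular, (3.2) implies $S<\infty$.*

*Proof.* Put $k_j^2=\sum_{Q\in\mathcal D_j}\kappa_Q^2$ and let $i\le j$. Summing $\Delta_{QQ'}^{-2}$ over $Q\in\mathcal D_i$ for fixed $Q'\in\mathcal D_j$ gives $O(2^{-i-j})$. Summing over $Q'\in\mathcal D_j$ for fixed $Q\in\mathcal D_i$ gives $O(4^{-j})$, which is also $O(2^{-i-j})$.

By the first relation in (3.3), $d_{QQ'}\lesssim a_i2^i(\kappa_Q+\kappa_{Q'})/\Delta_{QQ'}$. Therefore
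$$
\Big(\sum_{Q\in\mathcal D_i}\sum_{Q'\in\mathcal D_j}d_{QQ'}^2\Big)^{1/2}\lesssim2^{(i-j)/2}a_i(k_i+k_j).
$$
The right-hand side is summable over $i\le j$ by the Cauchy–Schwarz inequality. For $i>j$, use the second relation in (3.3) in the same way.

If (3.2) holds, the hypothesis is satisfied with $\kappa_Q=\|E_QK\|_2$. ∎

#### 3.2.1. From the quadratic estimate to an ellipsoid

**Proposition 3.8.** *If $N(A)<\infty$, then (3.2) holds.*

*Proof.* Take $\mu$ and $K$ from Proposition 3.6 and put
$$
a_j^2=\int(2^jt)^2e^{-2^{j+1}t}\,d\mu(t),\qquad\kappa_Q=\|KE_Q\|_2.
$$
The sum over $j$ of the integrands is bounded, so $(a_j)\in\ell^2$. Also $\sum_Q\kappa_Q^2=\|K\|_2^2$.

*Step 1: testing with rank-one operators.* Let $Q\in\mathcal D_j$ and write $\ell=\ell_Q$. We may assume $c_Q\ne0$, since otherwise $v_Q=0$. Define
$$
z_Q=\frac{(CE_Q)^*}{c_Q},\qquad x_Q=\frac{(s_Q-A)z_Q}{\ell},\qquad\alpha_Q=\ell\langle R(s_Q)z_Q,z_Q\rangle.
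$$
Both vectors lie in $E_QX$, and $\|z_Q\|=1$. For $\lambda\in Q$ we have $\operatorname{Re}(s_Q-\lambda)\ge2\ell$ and $|s_Q-\lambda|^2\le10\ell^2$. Hence $\|x_Q\|\le4$ and $\operatorname{Re}\alpha_Q\ge1/5$. Moreover,
$$
CR(s_Q)x_Q=\frac{c_Q}{\ell},\qquad\ell\,CR(s_Q)^2x_Q=\alpha_Q\frac{c_Q}{\ell}.
$$

For $p\in X$ let $P=x_Q\otimes p$, so that $F_P(s)=(CR(s)x_Q)\langle R(s)B,p\rangle$. Then
$$
\int\ell te^{-s_Qt}\,dh_P(t)=-\ell F_P'(s_Q)=\langle\tilde v_Q,p\rangle,
\qquad\text{where }\ \tilde v_Q=(\alpha_Q+\ell R(s_Q))v_Q.
$$
By (3.1), $|\langle\tilde v_Q,p\rangle|\le4a_j(\|Kp\|+\kappa_Q\|p\|)$. In view of (1.1), this means
$$
\tilde v_Q\in4a_j(K\mathbb B+\kappa_Q\mathbb B). \tag{3.4}
$$

*Step 2: finiteness of $S$.* On $\sigma(A)$ we have $\operatorname{Re}\big(\alpha_Q+\ell/(s_Q-\lambda)\big)\ge1/5$. Thus
$$
\|E_{Q'}v_Q\|\le5\|E_{Q'}\tilde v_Q\|\le20a_j(\kappa_{Q'}+\kappa_Q).
$$
The adjoint triple $(A^*,C^*,B^*)$ has first variation $\overline{F_{P^*}(\bar s)}$, so it satisfies (3.1) with the same $\mu$ and $K$. Repeating the argument for this triple, with the squares and the points $s_Q$ reflected in the real axis, gives the same conclusions for $w_Q$. Lemma 3.7 now yields $S<\infty$.

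*Step 3: absorbing the errors.* We have $v_Q=\alpha_Q^{-1}(\tilde v_Q-\ell R(s_Q)v_Q)$. By (3.3) and (3.4),
$$
v_Q\in20a_jK\mathbb B+y_Q,\qquad\text{with }\ \|y_Q\|\lesssim a_j\kappa_Q+\Big(\sum_{Q'}d_{QQ'}^2\Big)^{1/2}.
$$
Likewise $w_Q\in20a_jK\mathbb B+y_Q'$, where $y'_Q$ obeys the same bound with $d_{Q'Q}$ in place of $d_{QQ'}$. Put
$$
\eta_j^2=\sum_{Q\in\mathcal D_j}\big(\|y_Q\|^2+\|y_Q'\|^2\big).
$$
Then $\sum_j\eta_j\lesssim\|a\|_{\ell^2}\|K\|_2+S<\infty$. Define $\tilde K\ge0$ by
$$
\tilde K^2=K^2+\sum_{j:\,\eta_j>0}\frac1{\eta_j}\sum_{Q\in\mathcal D_j}\big(y_Q\otimes y_Q+y_Q'\otimes y_Q'\big).
$$
The trace of $\tilde K^2$ is $\|K\|_2^2+\sum_j\eta_j$, so $\tilde K\in\mathcal S_2$. For $Q\in\mathcal D_j$ and $p\in X$, both $|\langle v_Q,p\rangle|$ and $|\langle w_Q,p\rangle|$ are at most $(20a_j+\eta_j^{1/2})\|\tilde Kp\|$. The sequence $(20a_j+\eta_j^{1/2})$ lies in $\ell^2$, so (1.1) gives (3.2). ∎

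#### 3.2.2. From an ellipsoid to a bound on the first variation

**Proposition 3.9.** *If (3.2) holds, then $N(A)<\infty$.*

*Proof.* By Lemma 3.7, $S<\infty$. Let $\|P\|\le1$ and let $u\in\mathcal E$ with $\|u\|_\infty\le1$. We have to bound $F_P[u]$ uniformly. By (M1) we may assume $P=EPE$, where $E$ is a finite sum of the projections $E_Q$. In Step 3 we sum only over these squares.

*Step 1: the input.* For $\operatorname{Re}\lambda<0$ let $\Phi(\lambda)=\int_0^\infty e^{\lambda t}u(t)\,dt$. Put
$$
Q^*=\{\lambda:\ \ell_Q/4\le-\operatorname{Re}\lambda\le30\ell_Q,\ |\operatorname{Im}\lambda-\omega_Q|\le30\ell_Q\},\qquad m_Q=\ell_Q\sup_{Q^*}|\Phi|.
$$
By the mean value inequality, $m_Q^2$ is at most a constant times the area integral of $|\Phi|^2$ over the $\ell_Q/8$-neighbourhood of $Q^*$. For $Q\in\mathcal D_j$ these neighbourhoods have bounded overlap and lie in the strip $2^j/8\le-\operatorname{Re}\lambda\le31\cdot2^j$. Plancherel's theorem gives $\int|\Phi(-\sigma+i\omega)|^2\,d\omega\le\pi/\sigma$. Consequently,
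$$
\sum_{Q\in\mathcal D_j}m_Q^2\lesssim1\qquad\text{uniformly in }j\text{ and }u. \tag{3.5}
$$

*Step 2: splitting the divided difference.* We claim that on $Q^+\times Q'^+$,
$$
\frac{\Phi(\lambda)-\Phi(\zeta)}{\lambda-\zeta}=\frac{\Phi(\lambda)}{s_Q-\zeta}+\frac{\Phi(\zeta)}{s_{Q'}-\lambda}+r_{QQ'}(\lambda,\zeta)+r'_{QQ'}(\lambda,\zeta), \tag{3.6}
$$
where the remainders are holomorphic near that set and satisfy
$$
|r_{QQ'}|\lesssim m_Q\Delta_{QQ'}^{-2},\qquad|r'_{QQ'}|\lesssim m_{Q'}\Delta_{QQ'}^{-2}.
$$
By symmetry we may suppose $\ell:=\ell_Q\le\ell':=\ell_{Q'}$.

If $|\omega_Q-\omega_{Q'}|\ge4\ell'$, then $|\operatorname{Im}(\lambda-\zeta)|\ge|\omega_Q-\omega_{Q'}|/2$. If $|\omega_Q-\omega_{Q'}|<4\ell'$ but $\ell'\ge8\ell$, then $|\operatorname{Re}(\lambda-\zeta)|\ge3\ell'/16$. In both cases $|\lambda-\zeta|\gtrsim\Delta_{QQ'}$, and we take
$$
r_{QQ'}=\frac{\Phi(\lambda)(s_Q-\lambda)}{(\lambda-\zeta)(s_Q-\zeta)},\qquad
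r'_{QQ'}=\frac{\Phi(\zeta)(s_{Q'}-\zeta)}{(\zeta-\lambda)(s_{Q'}-\lambda)}.
$$

In the remaining case $\ell'\le4\ell$ and $\Delta_{QQ'}\approx\ell$. Both enlarged squares then lie in the rectangle
$$
\ell/2\le-\operatorname{Re}\lambda\le10\ell,\qquad|\operatorname{Im}\lambda-\omega_Q|\le22\ell.
$$
On this rectangle $|\Phi|\le m_Q/\ell$ and, by Cauchy's estimate, $|\Phi'|\le4m_Q/\ell^2$. All three fractions in (3.6) are therefore $O(m_Q\ell^{-2})$, and the claim holds with $r'_{QQ'}=0$.

*Step 3: summation.* For $\psi$ holomorphic near $Q^+\times Q'^+$ define
$$
I_{QQ'}(\psi)=\frac1{(2\pi i)^2}\oint_{\partial Q^+}\oint_{\partial Q'^+}\psi(\lambda,\zeta)\,C(\lambda-A)^{-1}E_QP(\zeta-A)^{-1}E_{Q'}B\,d\zeta\,d\lambda.
$$
The resolvents here are those of the restrictions of $A$ to $E_QX$ and $E_{Q'}X$. On the contours their norms are at most $2/\ell_Q$ and $2/\ell_{Q'}$.

For $u(t)=e^{-st}$, the left-hand side of (3.6) equals $(s-\lambda)^{-1}(s-\zeta)^{-1}$. By linearity, $F_P[u]$ is thus obtained by applying $I_{QQ'}$ to (3.6) and summing over $Q$ and $Q'$.

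The first term on the right of (3.6) contributes $\sum_QC\Phi(A)E_QPR(s_Q)B$. By (3.2) and (3.5), its modulus is at most
$$
\sum_Qm_Q\|E_QPv_Q\|\lesssim\sum_ja_j\Big(\sum_{Q\in\mathcal D_j}\|E_QPK\|_2^2\Big)^{1/2}\le\|a\|_{\ell^2}\|K\|_2.
$$
The second term contributes at most $\sum_{Q'}m_{Q'}\|E_{Q'}P^*w_{Q'}\|$, which obeys the same bound.

For the third term, fix $Q$ and integrate in $\zeta$ first. The resulting vectors $r_{QQ'}(\lambda,A)E_{Q'}B$ are orthogonal for different $Q'$. Hence
$$
\Big|\sum_{Q'}I_{QQ'}(r_{QQ'})\Big|\lesssim m_Q\Big(\sum_{Q'}d_{QQ'}^2\Big)^{1/2}.
$$
By (3.5) and the Cauchy–Schwarz inequality on each $\mathcal D_j$, the sum over $Q$ is $O(S)$. For the fourth term, fix $Q'$, integrate in $\lambda$ first and use orthogonality in $Q$. This again gives $O(S)$.

Altogether $N(A)\lesssim\|a\|_{\ell^2}\|K\|_2+S<\infty$. ∎

### 3.3. Relation to the results from [11]

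The perturbation theorem [11, Thm. 6.7] holds in Banach spaces and allows infinite-dimensional $U$ and $Y$. It estimates the passage from input to state and the passage from state to output separately, both in the supremum norm. Condition (3.2) instead weighs $B$ against $C$ in each region of the spectrum. This is why it can hold for a group when both operators are unbounded.

The divided differences in Proposition 3.9 come from the theory of double operator integrals [3]. Decompositions into squares of this kind are familiar from Bergman space theory [4].

## 4. Consequences for particular systems

### 4.1. Systems with pure delays

The following necessary condition applies to arbitrary semigroups and depends only on the transfer function.

**Theorem 4.1.** *If $\Sigma$ is robustly BIBO stable, then its impulse response has the form $h=D\delta_0+h_0(t)\,dt$ with*
$$
\int_0^\infty t^3|h_0(t)|^2\,dt<\infty.
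$$
*In particular, a BIBO stable node with a pure delay loses BIBO stability under a generic compact perturbation in $\Omega$.*

*Proof.* For $r\ge0$ and $s\in\mathbb C_0$ we have
$$
F_{\mathbb T(r)}(s)=C\mathbb T(r)R(s)^2B=\int_{[r,\infty)}(t-r)e^{-s(t-r)}\,dh(t). \tag{4.1}
$$
Indeed, both sides of the last equality are bounded and continuous in $r$. Their Laplace transforms in $r$, at a point $z\ne s$, both equal $\partial_s\big[(\mathbf G(s)-\mathbf G(z))/(s-z)\big]$. For the left side this follows from (2.1), and for the right side from Fubini's theorem.

Let $\tau>0$, $\phi\in C_c(\tau,3\tau)$ and $0\le r\le\tau/2$. The function $u_r(t)=\phi(t+r)/t$ is supported in $J_\tau=(\tau/2,3\tau)$. By (4.1), $\int u_r\,dh_{\mathbb T(r)}=\int\phi\,dh$. Since $\mathbb T$ is bounded, (3.1) gives
$$
\Big|\int\phi\,dh\Big|^2\lesssim\tau^{-2}\int_{J_\tau}|\phi(t+r)|^2\,d\mu(t).
$$
Averaging over $r$ yields
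$$
\Big|\int\phi\,dh\Big|^2\lesssim\tau^{-3}\mu(J_\tau)\|\phi\|_{L^2}^2.
$$
Thus $h$ has a density $h_0$ on $(\tau,3\tau)$, and $\int_\tau^{3\tau}t^3|h_0|^2\,dt\lesssim\mu(J_\tau)$. Now sum over $\tau=2^j$, $j\in\mathbb Z$. The last statement follows from Theorem 3.2. ∎

### 4.2. Groups

Let $A$ generate a group. Write $A=iH+P_0$, where $P_0$ is bounded and $H$ is self-adjoint for an equivalent inner product, which we now use. Let $E_k$ be the spectral projection of $H$ for $[k,k+1)$, and put $b_k=\|E_kB\|$ and $c_k=\|CE_k\|$. In this case BIBO stability of $\Sigma$ need not be assumed.

**Theorem 4.2.** *Let $A$ generate a group. Then $\Sigma$ is robustly BIBO stable if and only if the vectors*
$$
c_k(2+ik-iH)^{-1}B,\qquad b_k\big(C(2+ik-iH)^{-1}\big)^*,\qquad k\in\mathbb Z,
$$
*lie in one Hilbert–Schmidt ellipsoid. In particular:*

1. *The condition $\sum_kb_k^2c_k^2<\infty$ is necessary.*
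2. *The condition $\sum_{k,l}c_k^2b_l^2(1+|k-l|)^{-2}<\infty$ is sufficient.*
3. *If $C=B^*$ for this inner product, then $\sum_kb_k^4<\infty$ is necessary and sufficient.*

*Proof.* Take $A_0=iH-I$. Only squares in $\mathcal D_0$ meet its spectrum, so the displayed vectors are the vectors $v_k,w_k$ of (3.2). This proves necessity.

Suppose that the ellipsoid exists. Then $S<\infty$ by Lemma 3.7, and the diagonal terms of $S$ give $\sum_kb_k^2c_k^2<\infty$. For a finite set $J\subset\mathbb Z$ let $G_J(s)=\sum_{k\in J}C(s-A_0)^{-1}E_kB$. For $u$ and $\Phi$ as in Proposition 3.9, estimate (3.5) gives
$$
|G_J[u]|=\Big|\sum_{k\in J}C\Phi(A_0)E_kB\Big|\lesssim\Big(\sum_{k\in J}b_k^2c_k^2\Big)^{1/2}.
$$
Hence the series over $k\in\mathbb Z$ converges in $\|\cdot\|_{\mathcal M}$. Its sum satisfies (2.1) for $A_0$, so the node with generator $A_0$ is BIBO stable. By Theorems 3.4 and 3.2, all its exponentially stable bounded perturbations are BIBO stable. Thus $\Sigma$ is robustly BIBO stable.

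Part 1 was shown along the way. The condition in part 2 says that $\sum_k(\|v_k\|^2+\|w_k\|^2)<\infty$, and then $K^2=\sum_k(v_k\otimes v_k+w_k\otimes w_k)$ defines a suitable ellipsoid. In part 3 we have $b_k=c_k$, and the conditions of parts 1 and 2 coincide by Young's inequality. ∎

**Example 4.3.** Consider the damped string on $(0,\pi)$ with fixed ends,
$$
w_{tt}+w_t=w_{\xi\xi}+b(\xi)u(t),\qquad y(t)=\langle w_t(\cdot,t),b\rangle,
$$
on its energy space, with $b\in H^{-1}(0,\pi)$. By part 3, it is robustly BIBO stable exactly when the sine coefficients of $b$ lie in $\ell^4$.

For $b(\xi)=\xi^{-\gamma}$ with $0<\gamma<1$, these coefficients behave like $k^{\gamma-1}$. The condition is therefore $\gamma<3/4$. Both $B$ and $C$ are unbounded as soon as $\gamma\ge1/2$.

Under exact observability the criterion becomes more restrictive.

**Corollary 4.4.** *Let $A$ generate a group and let $Y$ be finite-dimensional. Suppose that $\|C\mathbb T(\cdot)x\|_{L^2(0,\infty;Y)}\approx\|x\|$ for $x\in X_1$. Then $\Sigma$ is robustly BIBO stable if and only if $B\in X$.*

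*Proof.* If $B\in X$, then $\Sigma$ is BIBO stable by (2.5). Moreover $F_P(s)=\int_0^\infty e^{-st}CR(s)P\mathbb T(t)B\,dt$, so (2.5), (M2) and (M3) give $N(A)<\infty$.

Conversely, let $\Sigma$ be robustly BIBO stable and put $x_s=s^2\mathbb T(1)R(s)^2B\in X_1$ for $s>0$. By (4.1),
$$
C\mathbb T(r)x_s=\int_0^\infty s^2te^{-st}h_0(t+1+r)\,dt.
$$
The $L^2$ norm of this function of $r$ is at most $\|h_0\|_{L^2(1,\infty)}$, which is finite by Theorem 4.1. So $(x_s)$ is bounded in $X$. As $s\to\infty$ it converges to $\mathbb T(1)B$ in $X_{-1}$. Hence $\mathbb T(1)B\in X$, and therefore $B\in X$. ∎

### 4.3. Self-adjoint generators

Let $A=A^*\le-I$, and let $E_j$ be its spectral projection for $(-2^{j+1},-2^j]$. The sequences $\beta_j=2^{-j}\|E_jB\|$ and $\gamma_j=2^{-j}\|CE_j\|$ belong to $\ell^2$.

**Corollary 4.5.** *A BIBO stable node with $A=A^*\le-I$ is robustly BIBO stable if and only if the matrices $(\beta_i\gamma_j\mathbf 1_{i\ge j})_{i,j}$ and $(\gamma_i\beta_j\mathbf 1_{i\ge j})_{i,j}$ are of trace class on $\ell^2$.*

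*Proof.* Only the squares $Q_{j,0}$ meet $\sigma(A)$, and $v_j=\gamma_jR(2^j)B$. Let $V$ and $W$ map the $j$th unit vector $e_j\in\ell^2$ to $v_j$ and $w_j$.

Condition (3.2) is equivalent to $V$ and $W$ being of trace class. Indeed, (3.2) writes each of them as $K$ times a Hilbert–Schmidt operator. Conversely, trace class operators factor as $V=|V^*|^{1/2}L$ and $W=|W^*|^{1/2}L'$ with $L,L'$ Hilbert–Schmidt. Then (3.2) holds with $K=(|V^*|+|W^*|)^{1/2}$ and $a_j=\|Le_j\|+\|L'e_j\|$.

The vectors $g_i=(-A)^{-1}E_iB$ are orthogonal, and $\|g_i\|\approx\beta_i$. By the spectral theorem,
$$
R(2^j)B=\sum_{i\ge j}g_i+y_j,\qquad\|y_j\|^2\le\sum_i4^{-|i-j|}\beta_i^2.
$$
Thus $\sum_j\gamma_j\|y_j\|<\infty$. It follows that $V$ is of trace class exactly when the first matrix is. The same argument applies to $W$ and the second matrix. ∎

**Example 4.6.** We use the stacking device of [11, Rem. 4.2]. Let $A_1=\operatorname{diag}(-2^j)$ on $\ell^2$, let $\beta\in\ell^2$ be nonnegative, and put
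$$
A=A_1\oplus A_1,\qquad B=\big((2^j\beta_j)_j,\,0\big),\qquad C(x,x')=\sum_j2^j\beta_jx'_j,\qquad\mathbf G=0.
$$
This node is BIBO stable. Integrating coordinatewise shows that $B$ is $L^\infty$-admissible and $C$ is $L^1$-admissible.

Choose $\beta_0=\beta_1=0$ and $\beta_j^2=n^{-2}2^{-n}$ for $2^n\le j<2^{n+1}$, $n\ge1$. The $m\times m$ triangular matrix of ones has singular values $\big(2\sin\frac{(2k-1)\pi}{4m+2}\big)^{-1}$, $1\le k\le m$, so its trace norm is $\gtrsim m\log m$. The diagonal blocks of $(\beta_i\beta_j\mathbf 1_{i\ge j})$ therefore have trace norms $\gtrsim1/n$, and this matrix is not of trace class.

Hence the node is not robustly BIBO stable, and [11, Cor. 6.9] does not extend to $p=1$.

### 4.4. Semigroups with decaying resolvent

The positive part of the next result does not require $A$ to be of normal type.

**Theorem 4.7.** *Let $\Sigma$ be BIBO stable with $L^2$-admissible $B$ and $C$, and suppose that $\|R(i\omega)\|\lesssim(1+|\omega|)^{-\theta}$ on $\mathbb R$. If $\theta>1/3$, then $\Sigma$ is robustly BIBO stable. For $\theta=1/3$ this fails, even for diagonal $A$.*

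*Proof.* We may assume $\theta\le1$. Admissibility gives $\|R(s)B\|+\|CR(s)\|\lesssim(\operatorname{Re}s)^{-1/2}$ on $\mathbb C_0$. The resolvent identity between $i\omega$ and $(1+|\omega|)^\theta+i\omega$ then shows that
$$
\|R(i\omega)B\|+\|CR(i\omega)\|\lesssim(1+|\omega|)^{-\theta/2}.
$$
For $\|P\|\le1$, the function $f(\omega)=F_P(i\omega)$ thus satisfies
$$
|f(\omega)|\lesssim(1+|\omega|)^{-\theta},\qquad|f'(\omega)|\lesssim(1+|\omega|)^{-2\theta}.
$$
Let $(\chi_n)_{n\ge0}$ be a smooth dyadic partition of unity on $\mathbb R$, and let $\mathcal F$ be the Fourier transform. The Carlson–Beurling inequality $\|\mathcal F^{-1}g\|_{L^1}^2\lesssim\|g\|_{L^2}\|g'\|_{L^2}$ gives
$$
\|\mathcal F^{-1}(\chi_nf)\|_{L^1}\lesssim2^{n(1-3\theta)/2}.
$$
For $\theta>1/3$ it follows that $\|\mathcal F^{-1}f\|_{L^1}\lesssim1$. The function $F_P$ is bounded and analytic on $\mathbb C_0$ and continuous up to the boundary. Hence $\mathcal F^{-1}f$ is supported in $[0,\infty)$ and has Laplace transform $F_P$. So $N(A)<\infty$.

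For the counterexample, use the construction of Example 4.6 with a diagonal $A_1$ whose eigenvalues are
$$
\lambda_{j,k}=2^j(-1+ik),\qquad j\ge0,\quad4^j\le k<2\cdot4^j,
$$
and with control and observation coefficients $2^{j/2}$. The distance from $i\omega$ to the spectrum is $\gtrsim(1+|\omega|)^{1/3}$, which gives the resolvent bound.

The intervals $[k2^j,(k+1)2^j)$ are pairwise disjoint and have length $|\operatorname{Re}\lambda_{j,k}|$. Hence $\sum2^j\delta_{-\lambda_{j,k}}$ is a Carleson measure, and $B$ and $C$ are $L^2$-admissible by [12, Thm. 5.3.2]. Again $\mathbf G=0$.

Each $\mathcal D_j$ contains $4^j$ squares with $d_{QQ}=2^{-j}/4$, so $S=\infty$. By Lemma 3.7, condition (3.2) fails. ∎

## 5. BIBO stability under Hilbert–Schmidt perturbations

By Theorem 4.1, even the transport equation with impulse response $\delta_1$ is not robustly BIBO stable. We now determine the decay of singular values that such systems require. The answer resembles Kuroda's theorem [8], by which the trace class cannot be enlarged in the perturbation theory of absolutely continuous spectra. Here the critical class is $\mathcal S_2$.

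**Theorem 5.1.** *Let $\Sigma$ be BIBO stable, with $L^\infty$-admissible $B$ and $L^1$-admissible $C$.*

1. *The node $\Sigma_P$ is BIBO stable for every $P\in\Omega\cap\mathcal S_2$.*
2. *Suppose that $\Sigma$ has a pure delay or, more generally, that*
$$
\limsup_{|\omega|\to\infty}\|CR(1+i\omega)\|\,\|R(1+i\omega)B\|>0. \tag{5.1}
$$
*Let $(\sigma_n)_{n\ge1}$ be any nonincreasing positive sequence outside $\ell^2$. Then there is a compact $P\ge0$, whose $n$th singular value is at most $\sigma_n$ for all $n$, such that $\Sigma_{zP}$ is not BIBO stable for any $z\ne0$ with $zP\in\Omega$.*

*Proof.* *Part 1.* Let $P=\sum_n\tau_nx_n\otimes y_n$ be the singular value decomposition of a finite-rank operator. By (2.5),
$$
F_P(s)=\int_0^\infty e^{-st}\Big\langle R(s)B,\ \sum_n\tau_n\overline{(\Psi x_n)(t)}\,y_n\Big\rangle\,dt.
$$
Let $\varepsilon_n$ be independent random signs. By (2.4), (M2), (M3) and Khintchine's inequality,
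$$
\|F_P\|_{\mathcal M}\lesssim\int_0^\infty\Big(\sum_n\tau_n^2|\Psi x_n|^2\Big)^{1/2}dt
\lesssim\mathbb E\Big\|\Psi\sum_n\varepsilon_n\tau_nx_n\Big\|_{L^1}\lesssim\|P\|_2. \tag{5.2}
$$
By (M1) this bound extends to all $P\in\mathcal S_2$. The claim now follows from (2.3).

*Part 2.* The function $CR(1+i\omega)^2B=-\mathbf G'(1+i\omega)$ is the Fourier transform of the measure $te^{-t}\,dh(t)$. If this measure has an atom, then by Wiener's theorem its Fourier transform does not tend to zero. So a pure delay implies (5.1).

Replace $\sigma_n$ by $\min(\sigma_n,n^{-1/2})$. The new sequence lies in $\ell^4$. By Cauchy's condensation test it is still outside $\ell^2$.

Choose $\delta>0$ and points $s_n=1+i\omega_n$ with $|\omega_n|\to\infty$ such that
$$
f_n=R(s_n)B,\qquad g_n=(CR(s_n))^*
$$
satisfy $\|f_n\|\|g_n\|\ge\delta$. Both sequences are bounded, so their norms are also bounded below. Both are weakly null: by the Riemann–Lebesgue lemma, $f_n\to0$ in $X_{-1}$ and $\langle x,g_n\rangle=\widehat{\Psi x}(s_n)\to0$ for every $x\in X$.

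Choose $|\vartheta_n|=1$ with $\langle f_n,\vartheta_ng_n\rangle\ge0$, and let $e_n'$ be the normalisation of $f_n/\|f_n\|+\vartheta_ng_n/\|g_n\|$. These unit vectors are weakly null, and $|\langle f_n,e_n'\rangle\langle e_n',g_n\rangle|\ge\delta/2$. Passing to a subsequence and applying the Gram–Schmidt process, we obtain an orthonormal sequence $(e_n)$ so close to $(e'_n)$ that
$$
|F_{e_n\otimes e_n}(s_n)|=|\langle f_n,e_n\rangle\langle e_n,g_n\rangle|\ge\delta/4.
$$
By (2.4) and (2.5), $F_{e_n\otimes e_n}=\hat k_n$, where $k_n\in L^1(0,\infty)$ is the convolution of $\Psi e_n$ with a finite measure. By (M3), $\|k_n\|_{L^1}\ge\delta/4$.

For $\xi\in\ell^\infty$ put $P_\xi=\sum_n\xi_n\sigma_ne_n\otimes e_n$. Suppose that $\|F_{P_\xi}\|_{\mathcal M}<\infty$ for all $\xi\in[0,1]^{\mathbb N}$. By linearity this holds for all $\xi\in\ell^\infty$. Then (2.2) and the uniform boundedness principle give $\|F_{P_\xi}\|_{\mathcal M}\lesssim\|\xi\|_\infty$. The inequalities of Minkowski and Khintchine yield, uniformly in $m$,
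$$
\frac\delta4\Big(\sum_{n\le m}\sigma_n^2\Big)^{1/2}\le\int_0^\infty\Big(\sum_{n\le m}\sigma_n^2|k_n|^2\Big)^{1/2}dt
\lesssim\mathbb E\Big\|\sum_{n\le m}\varepsilon_n\sigma_nk_n\Big\|_{L^1}\lesssim1.
$$
This contradicts $(\sigma_n)\notin\ell^2$.

Hence $\|F_P\|_{\mathcal M}=\infty$ for some $P=P_\xi$ with $\xi\in[0,1]^{\mathbb N}$. This operator is positive and has the required singular values. If $zP\in\Omega$, then
$$
\|P\mathbb T_{zP}(t)P\|_2\le\|P\|_4^2\,\|\mathbb T_{zP}(t)\|.
$$
So (2.3) and (5.2) give $\|\mathbf G_{zP}-zF_P\|_{\mathcal M}<\infty$. For $z\ne0$ it follows that $\|\mathbf G_{zP}\|_{\mathcal M}=\infty$. ∎

**Remark 5.2.** In part 2 one may take $z=-\varepsilon$ or $z=i\varepsilon$ with $\varepsilon>0$ arbitrarily small. BIBO stability is thus destroyed by arbitrarily weak additional damping, and also by an arbitrarily small skew-adjoint term. The choice $\sigma_n=n^{-1/2}$ puts the perturbation in every $\mathcal S_p$ with $p>2$.

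## 5. Final remarks

The perturbations considered here are arbitrary operators on the state space. Our negative results make no claim about the smaller class of multiplication operators in a given partial differential equation.

The spectral criterion of Theorem 3.4 uses the orthogonality of the projections $E_Q$ across all scales. For generators that are not of normal type, the exact condition we have is the less explicit estimate (3.1), and a comparable geometric description remains to be found. Banach state spaces and infinite-dimensional input or output spaces also lie outside the results above.
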